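# Trained Witness Points Learn Distributions: An Entropy Law with Global Convergence Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehrjou, Jitkrittum, Muandet and Schölkopf proposed training a generative model against witness points, which climb towards places where the model and the data disagree. Their guarantee is local. We prove that this game converges globally, and that the witness points can drive the convergence on their own. When the kernel commutes with the Laplacian of the target, a weighted sum of the relative entropies of the two players decreases under simultaneous gradient descent–ascent. For every smooth positive target on a closed manifold, with its heat kernel at any bandwidth, the time-averaged duality gap is then at most $T^{-1+o(1)}$. This holds from every initialization of finite entropy and for every ratio of learning rates, without noise or any other loss term. A single re-optimized witness point achieves the same rate for the last iterate. We also treat finitely many particles and, in the presence of a maximum mean discrepancy term, standard Matérn kernels of small bandwidth.

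## 1 Introduction

In adversarial training [14], a generator descends a loss while a discriminator ascends it. The loss is not monotone along such dynamics, and most stability results concern only a neighborhood of the solution [22].

The GLOCAD method of Mehrjou et al. [19] uses a particularly transparent adversary. It consists of *witness points* at which the kernel mean embeddings of the model and the data are compared [8, 15]. The squared differences are added to a global loss, and the points are trained by gradient ascent. The stability analysis in [19] is local and concerns whether the new players do harm. The motivation is more ambitious: trainable points should find what the generator misses, and simulations suggest that one point can serve several modes. We ask whether trained witness points actually make the generator learn the distribution.

**Previous work.** Descent–ascent between two populations of particles is usually studied with bilinear payoffs and Langevin noise [12]. Global results use devices such as separated time scales [17] or averaging over the past [18]. Without such devices, local stability is known [23], and the dynamics can oscillate forever [21].

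Without an adversary, gradient flows of the maximum mean discrepancy (MMD) converge under conditions on the trajectory [1]. For Sobolev kernels on the torus, Chizat et al. [7] prove global convergence in the Coulomb case and local convergence for smoother kernels. The work closest to ours is that of Lin and Rigollet [16], who use an entropy inequality to prove global convergence of MMD flows to the uniform measure. Entropy estimates of this type also appear for blob methods [5]. The MMD term in our Proposition 1 is this known computation. These works have a single player and a fixed kernel. In our problem, the kernel felt by the generator changes continually under the control of its opponent.

We borrow kernels built from the spectrum of the target from [6, 9], and the use of the joint entropy of finitely many particles from [2]. Phase-space volume was used in [20] to prove *recurrence* in zero-sum games. Here it proves convergence.

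**Our contribution.** We show that whatever relative entropy the witness points add to the generator is paid for by their own (Section 3.1). This gives a global Lyapunov function for a game that is nonconvex–nonconcave in the positions of the particles. We deduce global convergence with no MMD term for a cloud of witness points and for a single re-optimized point, together with rates for finite particle systems (Section 3.2). These results use a kernel matched to the target. In a latent space with a uniform prior, the usual Gaussian kernel is matched (Section 3.3). Finally, we extend the argument to standard kernels and nonuniform targets when an MMD term of any positive weight is present and the bandwidth is small (Section 3.4). Complete proofs are in the supplementary material.

## 2 Background

**Data space.** Let $M$ be a compact connected Riemannian manifold of dimension $d$ without boundary. The target $P$ has a smooth density $p>0$. Its Laplacian is
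$$\Delta_Pf=\Delta f+\nabla\log p\cdot\nabla f .$$
This operator is self-adjoint in $L^2(P)$ and satisfies $\int\Delta_Pf\,dP=0$. It has an orthonormal eigenbasis with $-\Delta_Pe_i=\omega_i^2e_i$ and $0=\omega_0<\omega_1\le\cdots$. We write $H(\nu)=\mathrm{KL}(\nu\|P)$.

**Witness points.** Let $k$ be a symmetric positive definite kernel. It is smooth except in Section 3.4, where it is $C^2$. For a model distribution $Q$, put
$$\mu_Q(v)=\int k(x,v)\,dQ(x),\qquad \xi=Q-P,\qquad w=\mu_Q-\mu_P .$$
Then $\mathrm{MMD}^2(P,Q)=\int w\,d\xi$. The kernel is *characteristic* if $Q\mapsto\mu_Q$ is injective. If the witness points have distribution $\eta$, the loss is
$$\mathcal L(Q,\eta)=\alpha\,\mathrm{MMD}^2(P,Q)+\int w^2\,d\eta,\qquad\alpha\ge0. \tag{1}$$
For $\eta=\frac1J\sum_j\delta_{v_j}$, the integral is the unnormalized mean embedding statistic $\mathrm{UME}^2$. Thus (1) is the objective $\mathrm{MMD}^2+\lambda\,\mathrm{UME}^2$ of [19] divided by $\lambda=1/\alpha$.

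When $\alpha=0$, the generator learns from the witness points alone. The duality gap of that game is
$$G(Q)=\max_{v\in M}w(v)^2 .$$

**Training dynamics.** We take the generator to be nonparametric, so that each generated point follows its own gradient. If $\tau>0$ is the ratio of the learning rates, simultaneous descent–ascent is
$$\partial_tQ_t=\operatorname{div}(Q_t\nabla\varphi_t),\qquad \partial_t\eta_t=-\tau\operatorname{div}\big(\eta_t\nabla (w_t^2)\big), \tag{2}$$
where
$$\varphi=2\alpha w+2\int k(\cdot,v)\,w(v)\,d\eta(v).$$
The velocities are uniformly bounded in $C^1$ and Lipschitz in the measures for the Wasserstein distance. Hence (2) has a unique global solution, which transports the initial measures by diffeomorphisms.

## 3 Global Convergence via Witness Points

### 3.1 An Entropy Law for the Two Players

We call $k$ *matched* to $P$ if
$$\Delta_P^{x}\,k(x,v)=\Delta_P^{v}\,k(x,v). \tag{3}$$

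**Example 1.** Every target has matched kernels at every bandwidth $\sigma>0$, namely its *heat kernels*
$$k(x,v)=\sum_i e^{-\sigma^2\omega_i^2/2}\,e_i(x)e_i(v).$$
These kernels are characteristic, and they are the population kernels of diffusion maps [9]. For the uniform distribution on a flat torus, they are periodized Gaussian kernels.

**Example 2.** Every smooth kernel $h(x\cdot v)$ on the sphere is matched to the uniform distribution. This includes the Gaussian and inverse multiquadric kernels. Since $w^2=\max_c(2cw-c^2)$, the adversary is then a one-hidden-layer network. Its output weights are optimal under a ridge penalty, and its hidden weights are trained by gradient ascent.

Define
$$\mathcal D=\int|\nabla w|^2\,d\eta,\qquad \mathcal I=-\int\Delta_Pw\,d\xi .$$

**Proposition 1 (entropy law).** *Let $k$ be matched. Then $\int w\,dP=0$ and $\mathcal I\ge\omega_1^2\,\mathrm{MMD}^2$. If $H(Q_0)$ and $H(\eta_0)$ are finite, then for every $\alpha\ge0$ and $\tau>0$ the solution of (2) satisfies*
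$$\frac{d}{dt}\Big[H(Q_t)+\frac1\tau H(\eta_t)\Big]=-2\mathcal D_t-2\alpha\,\mathcal I_t\le0. \tag{4}$$

*Proof idea—* A witness point at $v$ changes $H(Q)$ at rate $2w\Delta_Pw(v)$, which can have either sign. Its own ascent changes $H(\eta)/\tau$ at rate $-\Delta_P(w^2)(v)$. The second derivatives cancel and leave $-2|\nabla w(v)|^2$. See Appendix A.

For example, suppose the witness points are initialized from the data, so that $\eta_0=P$. Then $\mathrm{KL}(Q_t\|P)\le\mathrm{KL}(Q_0\|P)$ for all $t$, whatever the learning rates.

### 3.2 Convergence Analysis

Throughout, $\beta\in(0,1)$ is arbitrary. Constants may depend on $M,P,k,\alpha,\beta$ and on the bounds in the hypotheses. In Theorem 1 they may also depend on $\tau$. They never depend on time or on the numbers of particles.

**Theorem 1 (simultaneous training).** *Let $\alpha\ge0$ and $\tau>0$, and let $H(Q_0)$ and $H(\eta_0)$ be finite.*

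*(a) If $k$ is a heat kernel of $P$, then $Q_t\to P$ weakly, $G(Q_t)\to0$, and for $T\ge1$,*
$$\frac1T\int_0^TG(Q_t)\,dt\le C\,T^{-1+\beta}. \tag{5}$$

*(b) Both limits also hold if $k$ is any matched characteristic kernel and $M$ and $k$ are real analytic.*

*(c) In (a), suppose that the dynamics are run with estimates $\hat k$ and $\hat P$ satisfying $\|\hat k-k\|_{C^2}+\|\mu_{\hat P}-\mu_P\|_{C^2}\le\delta\le1$. Then (5) holds for $1\le T\le1/\delta$, with $C$ independent of $\delta$.*

*Proof idea—* By (4), $\nabla w$ becomes small on the witness points. Also by (4), the witness points cannot concentrate on a set of vanishing volume. Quantitative unique continuation then makes $w$ small everywhere. See Appendices B and C.1.

The model and the witness cloud may each start inside an arbitrarily small ball. Some assumption on $Q_0$ is necessary, because the flow cannot split an atom.

When $\alpha=0$, a fixed witness point constrains only one number, and training stops once $w(v)=0$. A re-optimized point learns the whole distribution.

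**Theorem 2 (one witness point).** *Let $k$ be a heat kernel of $P$, let $\alpha=0$, and let $H(Q_0)<\infty$. Let $Q_t$ solve the first equation in (2) with $\eta_t=\delta_{v_t}$, where $v_t$ is any measurable path satisfying*
$$w_t(v_t)^2\ge G(Q_t)-B(1+t)^{-4}$$
*for some constant $B$. Then $\sup_tH(Q_t)<\infty$, and*
$$G(Q_t)\le C(1+t)^{-1+\beta}\qquad\text{for all }t\ge0 .$$
*In particular, $Q_t\to P$ weakly.*

Since $w_t$ is Lipschitz in time, the hypothesis holds if the point is moved to a maximizer of $w^2$ at the times $t_0=0$, $t_{n+1}=t_n+(1+t_n)^{-4}$, and is held fixed in between. Reaching $G\le\varepsilon$ therefore takes a number of relocations polynomial in $1/\varepsilon$.

*Proof idea—* At a maximum of $w^2$ we have $w\Delta_Pw\le0$, so $H(Q_t)$ stays bounded. Unique continuation, now applied to the generated distribution, prevents the forces from successive witness positions from cancelling. See Appendix C.2.

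Next let $Q=\frac1N\sum_i\delta_{x_i}$ and $\eta=\frac1J\sum_j\delta_{v_j}$. As in [19], all parameters share one learning rate:
$$\dot x_i=-N\nabla_{x_i}\mathcal L,\qquad\dot v_j=N\nabla_{v_j}\mathcal L. \tag{6}$$
The factor $N$ only sets the clock. This system is (2) with $\tau=N/J$.

**Theorem 3 (finitely many particles).** *Initialize all $N+J$ points independently, with densities at most $B$ relative to $P$.*

*(a) If $k$ is matched and $\alpha>0$, then for all $N,J\ge1$ and $T>0$,*
$$\mathbb E\,\frac1T\int_0^T\mathrm{MMD}^2(P,Q_t)\,dt\le C\Big(\frac{1+J/N}{T}+\frac1N\Big). \tag{7}$$

*(b) If $k$ is a heat kernel of $P$, $\alpha=0$ and $J=N$, then for $1\le T\le N$,*
$$\mathbb E\,\frac1T\int_0^TG(Q_t)\,dt\le C\,T^{-1+\beta}.$$

At $T=N$, part (b) nearly attains the order $1/N$ given by $N$ independent samples from $P$.

*Proof idea—* Up to a bounded self-interaction term, (6) expands phase-space volume at rate $2N(\mathcal D+\alpha\mathcal I)$. The total volume is finite, so this rate must be small on average. See Appendix C.3.

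### 3.3 Witness Points in a Latent Space

Mehrjou et al. also place witness points in a latent space. There the geometry can be chosen, and matched kernels require no knowledge of the data. Let $M$ be a flat torus or a round sphere, with uniform distribution $\mathcal U$. Let $k$ be the periodized or restricted Gaussian kernel, at any bandwidth. It is analytic, characteristic and matched to $\mathcal U$.

If encoded data are trained to fit the prior $\mathcal U$, as in Wasserstein autoencoders [24], then Theorem 1(b) applies to every encoded distribution of finite entropy. Another common task is to align two encoded distributions, both of which move against the adversary [13].

**Corollary 1.** *In this setting, define $w=\mu_Q-\mu_{Q'}$. Let $Q$, $Q'$ and $\eta$ move with velocities $-\nabla\varphi$, $\nabla\varphi$ and $\tau\nabla(w^2)$, for any $\alpha\ge0$ and $\tau>0$. If all three initially have finite entropy relative to $\mathcal U$, then these entropies stay bounded and $\mathrm{MMD}(Q_t,Q'_t)\to0$.*

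The entropy bound rules out the degenerate solution in which both distributions collapse to a point. The proof is in Appendix C.1.

### 3.4 Kernels That Are Not Matched to the Target

For a translation-invariant kernel, (3) still holds in its second-order terms. This suffices when $\alpha>0$ and the bandwidth is small. On $M=\mathbb R^d/(2\pi\mathbb Z)^d$, consider the Matérn kernel
$$k_\sigma(x,v)=\sigma^d\sum_{n\in\mathbb Z^d}(1+\sigma^2|n|^2)^{-s}e^{in\cdot(x-v)},\qquad s>d/2+1 .$$
With this normalization, $k_\sigma(x,x)$ is of order one as $\sigma\to0$.

**Theorem 4.** *For every smooth positive target $P$ and every $\alpha>0$, there is $\sigma_0=\sigma_0(P,\alpha,s)>0$ such that the following hold for each fixed $\sigma\le\sigma_0$.*

*(a) For every $\tau>0$ and all $Q_0,\eta_0$ of finite entropy, $\int_0^\infty\mathrm{MMD}^2(P,Q_t)\,dt<\infty$ and $Q_t\to P$ weakly.*

*(b) With the initialization of Theorem 3, the bound (7) holds for all $N,J\ge1$ and $T>0$.*

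A small bandwidth does not make the adversary negligible. Near a narrow spike of the model, its contribution $2w\Delta w$ to the entropy can exceed the dissipation from the MMD term by a factor of order $1/\alpha$. The cancellation between the players is still needed.

*Proof idea—* We add to $H(Q)$ a bounded function of finitely many moments, which corrects for the variation of $p$. After the second-order terms cancel, the MMD term absorbs the remainder. See Appendix D.

## 4 Conclusion

The witness game has a global Lyapunov function, although its loss is not monotone. With a heat kernel of the target, trained witness points learn every smooth positive distribution without another loss term, and one re-optimized point is enough. Our results concern continuous time, compact spaces and nonparametric generators, and we have not tracked the dependence of the constants on the dimension. We do not know whether convergence persists for $\alpha=0$ with an unmatched kernel.

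---

# Supplementary

## A The Entropy Law

Suppose that $\nu_t=h_tP$ is transported by the flow $X_t$ of a $C^1$ vector field $b_t$. Write $\operatorname{div}_Pb=p^{-1}\operatorname{div}(pb)$. Liouville's formula gives
$$\log h_t(X_t(x))=\log h_0(x)-\int_0^t\operatorname{div}_Pb_r(X_r(x))\,dr. \tag{8}$$
If $H(\nu_0)<\infty$, integration against $\nu_0$ gives $\frac d{dt}H(\nu_t)=-\int\operatorname{div}_Pb_t\,d\nu_t$. Along (2), therefore,
$$\frac d{dt}H(Q_t)=\int\Delta_P\varphi\,dQ,\qquad\frac1\tau\frac d{dt}H(\eta_t)=-\int\Delta_P(w^2)\,d\eta. \tag{9}$$

*Proof of Proposition 1.* By (3), the integral operator of $k$ on $L^2(P)$ commutes with $\Delta_P$. We may thus choose the eigenbasis so that $k=\sum_i\kappa_i\,e_i\otimes e_i$ with $\kappa_i\ge0$. Put $\xi_i=\int e_i\,d\xi$, so that $\xi_0=0$. Then $w=\sum_i\kappa_i\xi_ie_i$ has mean zero, and
$$\mathcal I=\sum_i\omega_i^2\kappa_i\xi_i^2\ge\omega_1^2\sum_i\kappa_i\xi_i^2=\omega_1^2\,\mathrm{MMD}^2 .$$

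Condition (3) also gives $\int\Delta_P^xk(x,v)\,d\xi(x)=\Delta_Pw(v)$. Since $\int\Delta_P\varphi\,dP=0$,
$$\int\Delta_P\varphi\,dQ=\int\Delta_P\varphi\,d\xi=-2\alpha\mathcal I+2\int w\,\Delta_Pw\,d\eta .$$
Using $\Delta_P(w^2)=2w\Delta_Pw+2|\nabla w|^2$, we obtain
$$\int\Delta_P\varphi\,dQ-\int\Delta_P(w^2)\,d\eta=-2\alpha\mathcal I-2\mathcal D. \tag{10}$$
Together with (9), this proves (4). ∎

Identity (10) holds for all probability measures $Q$ and $\eta$, including atomic ones.

## B Recovering a Function from Its Gradient on a Set

For $\Lambda\ge1$, let $\mathcal E_\Lambda=\operatorname{span}\{e_i:0<\omega_i\le\Lambda\}$. By Weyl's law and elliptic regularity, there is $r=r(d)$ such that
$$\dim\mathcal E_\Lambda\le C\Lambda^d,\qquad\|f\|_{C^3}\le C\Lambda^r\|f\|_{L^2(P)}\quad(f\in\mathcal E_\Lambda). \tag{11}$$
We use the following form of the spectral inequality of Burq and Moyano.

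**Lemma B.1** ([4, Theorem 1]). *For each $q>0$ there is $D_0$ such that $\|f\|_\infty\le e^{D_0\Lambda}\sup_E|f|$ for all $\Lambda\ge1$, all $f\in\mathcal E_\Lambda$, and all measurable $E$ with $P(E)\ge q$.*

**Lemma B.2.** *For each $q>0$ there is $D$ such that $P(|\nabla f|\le e^{-D\Lambda})\le q$ for all $\Lambda\ge1$ and all $f\in\mathcal E_\Lambda$ with $\|f\|_{L^2(P)}=1$.*

*Proof.* The function $\Delta_Pf$ lies in $\mathcal E_\Lambda$ and has supremum norm at least $\omega_1^2$. Take $D_0\geq0$ from Lemma B.1 for $q/2$, and put $\delta=\min(1,\omega_1^2/2)\,e^{-D_0\Lambda}$. Then $P(|\Delta_Pf|\le\delta)\le q/2$.

Cover $M$ by finitely many coordinate cubes, and let $\varepsilon\le c\delta$ with $c$ small. At a point where $|\nabla f|\le\varepsilon$ and $|\Delta_Pf|>\delta$, there are indices $i,j$ with
$$|\partial_jf|\le C\varepsilon,\qquad|\partial_i\partial_jf|\ge c\delta .$$
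Cut each line in direction $i$ into at most $C\Lambda^r/\delta$ intervals on which $\partial_i\partial_jf$ varies by at most $c\delta/2$. This is possible by (11). On an interval containing such a point, $\partial_jf$ is monotone with slope at least $c\delta/2$ in absolute value. The set $\{|\partial_jf|\le C\varepsilon\}$ therefore has length at most $C\varepsilon/\delta$ in that interval. By Fubini's theorem,
$$P(|\nabla f|\le\varepsilon,\ |\Delta_Pf|>\delta)\le C\Lambda^r\varepsilon/\delta^2 .$$
For $\varepsilon=e^{-D\Lambda}$ with $D$ large, this is at most $q/2$ for all $\Lambda\ge1$. ∎

Call a probability measure $\nu$ *$(D,\Lambda)$-spread* if
$$\|f\|_{L^2(P)}\le e^{D\Lambda}\|\nabla f\|_{L^2(\nu)}\qquad\text{for all }f\in\mathcal E_\Lambda .$$
Write $\operatorname{osc}f=\max f-\min f$.

**Lemma B.3.** *Let $k$ be a heat kernel, and let $f=\int k(\cdot,y)\,d\zeta(y)$ for a signed measure $\zeta$ of total variation at most $B$.*

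*(a) If $\nu$ is $(D,\Lambda)$-spread with $D\ge0$, then*
$$\operatorname{osc}f\le Ce^{(D+1)\Lambda}\big(\|\nabla f\|_{L^2(\nu)}+e^{-\sigma^2\Lambda^2/4}\big).$$

*(b) If $H(\nu)\le B$, then $\operatorname{osc}f\le C_\gamma\|\nabla f\|_{L^2(\nu)}^{\gamma}$ for every $\gamma\in(0,1)$.*

*Proof.* (a) Write $f$ as a constant, plus its projection $f_\Lambda$ on $\mathcal E_\Lambda$, plus a tail. By (11), the $C^1$ norm of the tail is at most
$$CB\sum_{\omega_i>\Lambda}\omega_i^{2r}e^{-\sigma^2\omega_i^2/2}\le Ce^{-\sigma^2\Lambda^2/4}.$$
Moreover, $\|f_\Lambda\|_\infty\le C\Lambda^re^{D\Lambda}\|\nabla f_\Lambda\|_{L^2(\nu)}$. The triangle inequality gives the claim.

(b) The data processing inequality gives $\nu(E)\log(1/P(E))\le H(\nu)+\log2$. Choose $q$ with $\log(1/q)=2(B+\log2)$. Then $P(E)\le q$ implies $\nu(E)\le\frac12$. By Lemma B.2, there is $D=D(B)$ such that $\nu$ is $(D,\Lambda)$-spread for every $\Lambda\ge1$.

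Let $\varepsilon=\|\nabla f\|_{L^2(\nu)}$. For small $\varepsilon>0$, apply (a) with $\Lambda=(2/\sigma)\sqrt{\log(1/\varepsilon)}$ to get
$$\operatorname{osc}f\le C\varepsilon\, e^{C\sqrt{\log(1/\varepsilon)}}\le C_\gamma\,\varepsilon^\gamma .$$
For $\varepsilon=0$, let $\Lambda\to\infty$. For $\varepsilon$ bounded away from zero, use the boundedness of $f$. ∎

## C Convergence Analysis

All velocities are uniformly bounded and $k$ is smooth. Hence $w_t$ is uniformly bounded and Lipschitz in time in every $C^m$ norm. The quantities $\mathcal D_t$ in (2) and $G_t=G(Q_t)$ are therefore Lipschitz in time.

### C.1 Simultaneous Training

*Proof of Theorem 1.* By (4), both entropies stay bounded and $\int_0^\infty\mathcal D_t\,dt<\infty$. Since $\mathcal D_t$ is nonnegative and Lipschitz, it tends to zero.

(a) As $w_t$ has mean zero, $G_t\le(\operatorname{osc}w_t)^2$. Lemma B.3(b) with $\nu=\eta_t$ gives $G_t\le C\mathcal D_t^{1-\beta}$. Thus $G_t\to0$, and Jensen's inequality gives (5). Every weak limit point of $Q_t$ has $w=0$ and so equals $P$.

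(b) Let $(Q_*,\eta_*)$ be a weak limit point as $t\to\infty$, with witness function $w_*$. Along the subsequence, $w_t\to w_*$ in $C^1$, so $\int|\nabla w_*|^2d\eta_*=0$. By lower semicontinuity, $H(\eta_*)<\infty$. Hence $\nabla w_*$ vanishes on a set of positive volume. Since $w_*$ is analytic and $M$ is connected, $w_*$ is constant. It has mean zero, so $w_*=0$ and $Q_*=P$.

(c) The potentials driving the two measures differ from $\varphi$ and $w^2$ by $O(\delta)$ in $C^2$. Thus (4) holds with an additional term $O(\delta)$. For $T\le1/\delta$, the entropies and $\int_0^T\mathcal D_t\,dt$ are still bounded. The proof of (5) is unchanged. ∎

*Proof of Corollary 1.* Take entropies relative to $\mathcal U$, and put $\xi=Q-Q'$. By (8),
$$\frac d{dt}\big[H(Q)+H(Q')\big]=\int\Delta\varphi\,d\xi .$$
This is the expression evaluated in Appendix A. Hence $H(Q)+H(Q')+H(\eta)/\tau$ decreases at rate $2\mathcal D+2\alpha\mathcal I$. The proof of Theorem 1(b) then shows that $w_*=0$ at every limit point. ∎

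### C.2 One Witness Point

*Proof of Theorem 2.* **Step 1: the entropy is bounded.** Put $\varepsilon_t=B(1+t)^{-4}$, with $B>0$ without loss of generality. Let $f$ be the restriction of $w_t^2$ to a unit-speed geodesic starting at $v_t$. Then $f(\pm h)\le f(0)+\varepsilon_t$, and $f$ is bounded in $C^3$. Taylor's formula gives
$$|f'(0)|\le\varepsilon_t/h+Ch,\qquad f''(0)\le2\varepsilon_t/h^2+Ch .$$
Taking $h=\varepsilon_t^{1/3}$ yields $\Delta_P(w_t^2)(v_t)\le C\varepsilon_t^{1/3}$. By the first identity in (9) and by (10), $\frac d{dt}H(Q_t)\le C(1+t)^{-4/3}$ almost everywhere. This bound is integrable.

**Step 2: descent over a short interval.** This step is in the spirit of the analysis of subgradient methods for weakly convex functions [11]. Fix $t_0$, and put $\ell=(1+t_0)^{-2}$. For $t\in[t_0,t_0+\ell]$, define
$$\langle f,g\rangle_0=\int\nabla f\cdot\nabla g\,dQ_{t_0},\qquad\Phi_t=\int_{t_0}^t\varphi_r\,dr,\qquad\bar\varphi=\Phi_{t_0+\ell}/\ell .$$
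Here $\varphi_t=2w_t(v_t)\,k(\cdot,v_t)$. We have $\partial_tw_t(v)=-\int\nabla k(\cdot,v)\cdot\nabla\varphi_t\,dQ_t$, and points move by $O(\ell)$ during the interval. Uniformly in $v$, therefore,
$$w_{t_0}(v)-w_t(v)=\langle k(\cdot,v),\Phi_t\rangle_0+O(\ell^2).$$
Using $2y(x-y)\le x^2-y^2$ and $\varepsilon_t\le B\ell^2$, we get
$$\frac d{dt}\,\frac12\|\Phi_t\|_0^2=2w_t(v_t)\big(w_{t_0}(v_t)-w_t(v_t)\big)+O(\ell^2)\le G_{t_0}-G_t+C\ell^2 .$$
Let $t_1$ minimize $G_t$ on the interval. Integration gives
$$G_{t_1}\le G_{t_0}-\frac\ell2\|\bar\varphi\|_0^2+C\ell^2. \tag{12}$$
We also have
$$\operatorname{osc}\bar\varphi\ge\int\bar\varphi\,d\xi_{t_0}=\frac2\ell\int_{t_0}^{t_0+\ell}w_t(v_t)\,w_{t_0}(v_t)\,dt\ge2G_{t_0}-C\ell. \tag{13}$$

**Step 3: the rate.** Let $R(t)=(1+t)^{1-\beta}G_t$. Suppose that $R(t_0)\ge1$ and $t_0\ge t_*$, where $t_*$ is a large constant. Then (13) gives $\operatorname{osc}\bar\varphi\ge G_{t_0}$. By Step 1, we may apply Lemma B.3(b) with $\nu=Q_{t_0}$ and $\gamma=2/(2+\beta)$. It gives $\|\bar\varphi\|_0^2\ge cG_{t_0}^{2+\beta}$.

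The assumption $R(t_0)\ge1$ implies
$$G_{t_0}^{2+\beta}\ge\ell\,(1+t_0)^{\beta+\beta^2},\qquad G_{t_0}^{1+\beta}\ge(1+t_0)^{\beta^2-1}.$$
The first inequality lets us absorb the error in (12). The second then gives
$$R(t_1)\le R(t_0)\Big(1+\frac{\ell}{1+t_0}\Big)\Big(1-\frac{c\,\ell\,(1+t_0)^{\beta^2}}{1+t_0}\Big)<R(t_0),$$
provided $t_*$ is large enough.

Set $R_*=\max(1,R(t_*))$, and suppose that $R(t)>R_*$ for some $t>t_*$. Let $t_0$ be the last time in $[t_*,t]$ with $R\le R_*$. Then $R(t_0)=R_*$, so some $t_1\in(t_0,t_0+\ell]$ has $R(t_1)<R_*$. By the choice of $t_0$, we have $t_1>t$, and hence $t-t_0\le\ell$. Since $G_t$ is Lipschitz, $R(t)\le2R_*+C$. Thus $R$ is bounded. ∎

### C.3 Finitely Many Particles

*Proof of Theorem 3.* Let $\Gamma$ be the divergence of the vector field (6) with respect to $P^{\otimes(N+J)}$.

The witness coordinates contribute $N\int\Delta_P(w^2)\,d\eta$. The velocity of $x_i$ is $-\nabla\varphi(x_i)$. It contributes $-\Delta_P\varphi(x_i)$, plus a term from the dependence of $\varphi$ on $x_i$. That term is $O(1/N)$, because $x_i$ enters $w$ only through $k(x_i,\cdot)/N$. Therefore
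$$\Gamma=N\Big[\int\Delta_P(w^2)\,d\eta-\int\Delta_P\varphi\,dQ\Big]+O(1)=2N(\mathcal D+\alpha\mathcal I)+O(1), \tag{14}$$
by (10), uniformly in $N$ and $J$.

Let $h_t$ be the joint density of all points relative to $P^{\otimes(N+J)}$, so that $h_0\le B^{N+J}$. Apply (8) on $M^{N+J}$ and take expectations. The relative entropy at time $T$ is nonnegative, so $\mathbb E\int_0^T\Gamma\,dt\le(N+J)\log B$. Consequently,
$$\mathbb E\int_0^T(\mathcal D+\alpha\mathcal I)\,dt\le C\Big(1+\frac JN+\frac TN\Big). \tag{15}$$
Since $\mathcal I\ge\omega_1^2\,\mathrm{MMD}^2$, this proves (a).

For (b), we may assume that $N$ is large, because $G$ is bounded and $T\le N$. Since $\Gamma\ge-C$, formula (8) gives a pointwise bound $h_t\le e^{B_1N}$ for $t\le N$.

Put $\Lambda=\max\big(1,(2/\sigma)\sqrt{\log T}\big)$. Choose $q$ with $2\sqrt q=e^{-B_1-2}$, and take $D$ from Lemma B.2. Fix a unit vector $f\in\mathcal E_\Lambda$. For witness points drawn from $P^{\otimes N}$, the probability that at least half satisfy $|\nabla f(v_j)|\le e^{-D\Lambda}$ is at most
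$$2^Nq^{N/2}=e^{-(B_1+2)N}.$$

By (11), the unit sphere of $\mathcal E_\Lambda$ has a net of radius $e^{-D\Lambda}/4$ in $C^1$ with at most $\exp(C\Lambda^{d+1})\le e^N$ elements. Take a union bound over this net. Outside a set of $P^{\otimes N}$-measure $e^{-(B_1+1)N}$, every unit $f\in\mathcal E_\Lambda$ satisfies
$$\|\nabla f\|_{L^2(\eta)}\ge\big(2^{-1/2}-\tfrac14\big)e^{-D\Lambda}\ge e^{-(D+1)\Lambda}.$$

By the bound on $h_t$, at each time $t\le N$ the measure $\eta_t$ is $(D+1,\Lambda)$-spread with probability at least $1-e^{-N}$. Lemma B.3(a) now gives
$$\mathbb E\,G_t\le Ce^{C\sqrt{\log T}}\big(\mathbb E\,\mathcal D_t+T^{-2}\big)+Ce^{-N}.$$
Average over $[0,T]$ and use (15). ∎

## D Kernels That Are Not Matched to the Target

In this appendix, $dx$ is the uniform probability measure $\mathcal U$ on the torus, $p$ is the density of $P$ relative to it, and $\|\cdot\|$ is the $L^2(dx)$ norm. Put $W=-\log p$. Until Section D.3, constants are independent of $\sigma\le1$ and of $\alpha$.

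### D.1 A Correction to the Entropy

Let $a=\frac14\min p$. Choose a smooth odd function $f$ with $0\le f'\le1$, such that $f'=1$ on $[-a,a]$ and $f'=0$ outside $[-2a,2a]$. Then $|f|\le2a$. Put $F(z)=\int_0^zf$.

Let $\chi$ be smooth and radial, with $0\le\chi\le1$, equal to $1$ for $|z|\le\frac12$ and to $0$ for $|z|\ge1$. Let $S_R$ be the Fourier multiplier $\chi(n/R)$. Its convolution kernel has $L^1$ norm at most $C$ and first absolute moment at most $C/R$. For $A>0$ and $L\in\mathbb N$, define
$$\Psi(\xi)=\frac AL\sum_R\int F(S_R\xi)\,dx,\qquad g[\xi]=\frac AL\sum_RS_Rf(S_R\xi),$$
where $R$ runs over $2^{L+1},\dots,2^{2L}$.

The functional $\Psi$ is bounded on differences of probability measures, and $g$ is its first variation. The map $g$ is a Lipschitz function of finitely many Fourier coefficients, with $g[0]=0$. Its values lie in a bounded set of trigonometric polynomials of fixed degree.

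Let $\mathcal Z$ be the set of real $u\in H^1$ with mean zero and $|\hat u(n)|\le2$ for all $n$.

**Lemma D.1.** *There are $A$ and $L$, depending only on $P$, such that for all $u\in\mathcal Z$,*
$$\int\nabla u\cdot\big(u\nabla W+(p+u)\nabla g[u]\big)\,dx\ge-\tfrac12\|\nabla u\|^2 .$$

The proof uses a commutator estimate in the style of [10] and an average over scales as in [3].

*Proof.* **Step 1: a truncated Poincaré inequality.** For each $\varepsilon\in(0,1)$ there is $A_\varepsilon$ such that
$$\|z\|^2\le\varepsilon\|\nabla z\|^2+A_\varepsilon\int_{|z|\le a}|\nabla z|^2\qquad(z\in\mathcal Z). \tag{16}$$
Otherwise, choose $z_j$ violating (16) with $A_\varepsilon=j$. The bound on the Fourier coefficients gives $\|z_j\|^2\le C\rho^d+\rho^{-2}\|\nabla z_j\|^2$ for all $\rho\ge1$. Taking $\rho^2=2/\varepsilon$ shows that $\|z_j\|\le B_0$ for a constant $B_0$.

The functions $y_j=z_j/\|z_j\|$ are bounded in $H^1$. Along a subsequence, they converge in $L^2$ to some $y$ with mean zero and norm one. The truncation of $y_j$ at the levels $\pm a/B_0$ has squared gradient norm at most $1/j$. The truncation of $y$ is therefore constant. This is impossible, since $y$ takes both signs on sets of positive measure.

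**Step 2: one scale.** Write $u_R=S_Ru$. Split $u=l+b_R$, where $l$ contains the frequencies $|n|\le R/4$. We claim that
$$\int(p+u)\nabla u\cdot\nabla S_Rf(u_R)\ge2a\int_{|u_R|\le a}|\nabla u_R|^2-C\|\nabla u\|\Big(\frac{\|\nabla u\|}R+R\|b_R\|\Big). \tag{17}$$

Since $\|S_R(p\nabla u)-p\nabla u_R\|\le C\|\nabla u\|/R$, the term containing $p$ equals
$$\int p\,f'(u_R)|\nabla u_R|^2+O(\|\nabla u\|^2/R).$$
Put $e=S_R(u^2)-u_R^2$. Integration by parts shows that the remaining term equals
$$-\frac12\int f(u_R)\,\Delta S_R(u^2)=\int u_Rf'(u_R)|\nabla u_R|^2-\frac12\int f(u_R)\,\Delta e .$$
The operator $S_R$ fixes both $l$ and $l^2$, so
$$e=2\big(S_R(lb_R)-lS_Rb_R\big)+S_R(b_R^2)-(S_Rb_R)^2 .$$
Now $\|l(\cdot-y)-l\|\le|y|\,\|\nabla u\|$ and $\|b_R\|\le4\|\nabla u\|/R$. Hence $\|e\|_{L^1}\le C\|\nabla u\|\,\|b_R\|/R$.

The function $e$ is a trigonometric polynomial of degree at most $2R$. Bernstein's inequality thus gives $\|\Delta e\|_{L^1}\le CR\,\|\nabla u\|\,\|b_R\|$. Finally, $f$ is bounded, and $p+u_R\ge2a$ wherever $f'(u_R)\ne0$. This proves (17).

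**Step 3: averaging.** Summing over dyadic $R$,
$$\sum_RR^2\|b_R\|^2=\sum_n|\hat u(n)|^2\sum_{R<4|n|}R^2\le C\|\nabla u\|^2 .$$
By the Cauchy–Schwarz inequality, the average of the errors in (17) over the $L$ scales is at most $CL^{-1/2}\|\nabla u\|^2$.

Put $C_0=1+\frac12\|\Delta W\|_\infty$. Then $\int u\nabla u\cdot\nabla W=-\frac12\int u^2\Delta W\ge-C_0\|u\|^2$. Choose $\varepsilon=1/(4C_0)$ and $A=C_0A_\varepsilon/(2a)$. Apply (16) to each $u_R\in\mathcal Z$, and use $\|u\|^2\le\|u_R\|^2+4R^{-2}\|\nabla u\|^2$. The integral in the lemma is then at least
$$-\big(\tfrac14+C_04^{-L}+CAL^{-1/2}\big)\|\nabla u\|^2 .$$
Since $A$ does not depend on $L$, it remains to take $L$ large. ∎

Fix these values of $A$ and $L$.

### D.2 The Entropy Inequality

Let $K$ be the Fourier multiplier $\kappa(\sigma n)$, where $\kappa(z)=(1+|z|^2)^{-s}$. For any probability measure $Q$, the function $u=K^{1/2}\xi$ belongs to $\mathcal Z$, and $w=\sigma^dK\xi$. Put
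$$\mathcal J=-\int\Delta w\,d\xi=\sigma^d\|\nabla u\|^2\ge\sigma^d\|u\|^2=\mathrm{MMD}^2 .$$

**Lemma D.2.** *Let $\alpha>0$. If $\sigma$ is small enough, then for all probability measures $Q$ and $\eta$,*
$$\int\big(\Delta_P\varphi-\nabla g[\xi]\cdot\nabla\varphi\big)\,dQ-\int\Delta(w^2)\,d\eta\le-\frac\alpha2\,\mathcal J. \tag{18}$$

*Proof.* Define the vector measure $\mathbf m=\xi\nabla W+Q\nabla g[\xi]$. Since $\int\Delta_P\varphi\,dP=0$, the first integral in (18) equals
$$\int\Delta\varphi\,d\xi-\int\nabla\varphi\cdot d\mathbf m. \tag{19}$$

We first estimate $K^{1/2}\mathbf m$. The function $\sqrt{1+|z|^2}$ is $1$-Lipschitz and at least one. For $n,j\in\mathbb Z^d$, it follows that
$$\left|\sqrt{\frac{\kappa(\sigma(n+j))}{\kappa(\sigma n)}}-1\right|\le(1+\sigma|j|)^s-1\le s\sigma(1+|j|)^s .$$
For smooth $b$, Young's convolution inequality then gives
$$\|K^{1/2}(b\xi)-bu\|_{H^1}\le C\sigma\|\nabla u\|\sum_j|\hat b(j)|(1+|j|)^{s+1}.$$
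Apply this to the components of $b=\nabla W+\nabla g[\xi]$, for which the sum is uniformly bounded.

On the finitely many frequencies that enter $g$, we have $|\hat\xi(n)-\hat u(n)|\le C\sigma^2|\hat u(n)|$. Hence
$$\|g[\xi]-g[u]\|_{C^2}\le C\sigma^2\min(1,\|u\|),\qquad\|(K^{1/2}-1)(p\nabla g[\xi])\|_{H^1}\le C\sigma^2\|u\| .$$
Combining these estimates yields
$$\big\|K^{1/2}\mathbf m-u\nabla W-(p+u)\nabla g[u]\big\|_{H^1}\le C\sigma\|\nabla u\|. \tag{20}$$
Since $\|g[u]\|_{C^2}\le C\min(1,\|u\|)$, we also get $\|K^{1/2}\mathbf m\|_{H^1}\le C\|\nabla u\|$.

By (20) and Lemma D.1, the part $2\alpha w$ of $\varphi$ contributes to (19) the amount
$$-2\alpha\sigma^d\Big(\|\nabla u\|^2+\int\nabla u\cdot K^{1/2}\mathbf m\,dx\Big)\le-\alpha(1-C\sigma)\,\mathcal J .$$
By translation invariance, the witness part of $\varphi$ contributes
$$2\int w\,\Delta w\,d\eta+2\int w\,\big(\sigma^dK\operatorname{div}\mathbf m\big)\,d\eta .$$
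The first of these terms is at most $\int\Delta(w^2)\,d\eta$. For the second, use the Cauchy–Schwarz inequality in Fourier space and the bound $\sigma^d\sum_n\kappa(\sigma n)\le C$. This gives
$$\|\sigma^dK\operatorname{div}\mathbf m\|_\infty\le C\sqrt{\mathcal J},\qquad\|w\|_\infty\le\theta\sqrt{\mathcal J},\qquad\theta^2=\sigma^d\sum_{n\ne0}\frac{\kappa(\sigma n)}{|n|^2}.$$
For every $\rho\ge1$ we have $\theta^2\le C(\sigma\rho)^d+C\rho^{-2}$, so $\theta\to0$ as $\sigma\to0$.

The left side of (18) is thus at most $-\big(\alpha(1-C\sigma)-C\theta\big)\mathcal J$. For small $\sigma$, this is at most $-\alpha\mathcal J/2$. ∎

### D.3 Proof of Theorem 4

Fix $\sigma$ as in Lemma D.2.

(a) Along (2), we have $\frac d{dt}\Psi(\xi_t)=-\int\nabla g[\xi]\cdot\nabla\varphi\,dQ$. Apply (8) with reference measure $P$ for $Q_t$ and $\mathcal U$ for $\eta_t$. Then (18) becomes
$$\frac d{dt}\Big[H(Q_t)+\Psi(\xi_t)+\frac1\tau\mathrm{KL}(\eta_t\|\mathcal U)\Big]\le-\frac\alpha2\,\mathcal J_t .$$
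The bracket is initially finite and is bounded below. Hence $\mathrm{MMD}^2(P,Q_t)$ is integrable in time. It is also Lipschitz in time, so it tends to zero. All Fourier coefficients of $k_\sigma$ are positive, so $Q_t\to P$ weakly.

(b) Let $\Gamma$ be the divergence of (6) with respect to $P^{\otimes N}\otimes\mathcal U^{\otimes J}$. The first equality in (14) holds with $\Delta(w^2)$ in place of $\Delta_P(w^2)$. By (18),
$$\Gamma\ge\frac{\alpha N}2\,\mathcal J+N\frac d{dt}\Psi(\xi_t)-C .$$
The initial joint density is at most $C^{N+J}$ relative to this reference measure. As in Appendix C.3, it follows that $\mathbb E\int_0^T\Gamma\,dt\le C(N+J)$. Since $\Psi$ is bounded and $\mathcal J\ge\mathrm{MMD}^2$, integration gives (7). ∎
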